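# EVENT-CONSTRAINED SAMPLING FROM PROBABILISTIC AUTOMATA IN MATRIX MULTIPLICATION TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal studies of learnability need corpora in which a chosen symbol, state or transition of a probabilistic automaton occurs a prescribed number of times. For $K$ strings, $N$ occurrences and a state set $Q$, the binning-semiring sampler spends $\mathcal O((|Q|^3+K)N^2)$ arithmetic operations on enforcing this constraint, or $\mathcal O((|Q|^3+K)N\log N)$ with the fast Fourier transform. We give an exact sampler that, for deterministic automata over a fixed alphabet, takes $\mathcal O(|Q|^{\omega+\varepsilon}+N\log N\log K+L)$ expected operations. Here $\omega<2.38$ is the matrix multiplication exponent and $L$ is the expected size of the output. The dependence on the automaton thus becomes both additive and subcubic, with no assumption on the weights, on mixing, or on the probability of the constraint. The bound also improves on the classical methods for drawing one word of a given length from a regular language. The proof rests on an exchange inequality, which lets almost all pieces of a corpus share one proposal distribution. Under the $k$-Cycle hypothesis, the exponent $\omega$ cannot be replaced by any number below $2$.

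## 1 INTRODUCTION

A language model may miss a pattern because it saw too few examples, or because the pattern is hard for it. The manuscript *Measuring Scarcity–Complexity Collision in Language Model Estimation* (Anonymous; see also Snæbjarnarson et al., 2026) separates these explanations by an intervention. It fixes a probabilistic finite-state automaton (PFSA) and draws $K$ strings conditioned on a target event occurring exactly $N$ times. Its main theoretical result (Thms. 4.4 and 4.5 and App. C.1 there) is an exact sampler for this distribution. The runtime multiplies a cubic cost in the automaton by a superlinear cost in $N$.

A tension between the two parameters is present even in the classical special case of one string of prescribed length. The recursive method builds a table for every remaining length (Hickey & Cohen, 1983). Midpoint splitting needs only logarithmically many matrix powers (Bernardi & Giménez, 2012), but it then either scans all states for each symbol or tabulates all triples of states. The table below gives arithmetic operation counts for deterministic automata over a fixed alphabet.

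| Method | Setting | Operations, up to constants |
|---|---|---|
| Binning semiring | corpus | $(\lvert Q\rvert^3+K)N^2+L$ |
| Binning semiring with FFT | corpus | $(\lvert Q\rvert^3+K)N\log N+L$ |
| **This paper** | corpus | $\lvert Q\rvert^{\omega+\varepsilon}+N\log N\log K+L$ |
| Recursive method | one word of length $N$ | $\lvert Q\rvert N$ |
| Midpoint splitting, tabulated | one word of length $N$ | $\lvert Q\rvert^3\log N+N$ |
| **This paper** | one word of length $N$ | $\lvert Q\rvert^{\omega+\varepsilon}+N$ |

To our knowledge, these are the first bounds that are subcubic in the number of states and, additively, nearly linear in the output.

Our sampler first fixes the state at widely spaced points of the corpus and then fills the gaps. Each gap has its own endpoint, so it would ordinarily need its own table. Two ingredients avoid this cost: *(i)* an exchange inequality (§3), which shows that a single table, obtained from one linear system, is within $\mathcal O(\log|Q|)$ nats of the correct distribution for all but $|Q|$ gaps of a given size; and *(ii)* a refinement step (§4), which uses that table to fill most of each gap and corrects its errors exactly by leaving a few much smaller gaps.

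## 2 AUTOMATA, EVENTS AND CORPORA

Let $\mathcal A=(Q,\Sigma,\delta,\lambda,\rho)$ be a PFSA, not necessarily deterministic, with $n=|Q|\ge2$ states and $|\delta|$ transitions. We only need that the outgoing and final weights of each state are nonnegative and sum to at most one. We assume a single initial state $q_\iota$, adding one if necessary, and we delete the states from which stopping is impossible.

An **event** is a traversal of a transition in a given set $\mathcal T$. This covers interventions on symbols, states and transitions. A **corpus** is a sequence of $K$ accepting paths. Writing $w(\pi)$ for the weight of a path and $|\pi|_{\mathcal T}$ for its number of events, the target distribution is

$$\mu(\pi_1,\dots,\pi_K)\;\propto\;\mathbb 1\Big\{\sum_k|\pi_k|_{\mathcal T}=N\Big\}\prod_k w(\pi_k). \tag{1}$$

We assume that the normalizer is positive. Let $L$ be $K$ plus the expected number of transitions in a corpus drawn from $\mu$, so that $L\ge K+N$.

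Let $P_1(x,y)$ and $P_0(x,y)$ be the total weights of the event and non-event transitions from $x$ to $y$. Let $m$ be $n$ plus the number of nonzero entries of these two matrices. Then $m\le n+\min\{|\delta|,2n^2\}$.

**Cost model.** As in the analysis of the binning sampler, exact real arithmetic, comparisons and uniform random draws have unit cost, and the FFT is available.

**Theorem 2.1** (Constrained Corpus Sampling). *For every $\varepsilon>0$, there is an algorithm whose output has distribution exactly $\mu$ and whose expected runtime, including all preprocessing, is*

$$\mathcal O\big(|\delta|+n^{\omega+\varepsilon}+m\min\{N,n^{1+\varepsilon}\}+N\log N\log K+L\big). \tag{2}$$

*The constant depends only on $\varepsilon$. For deterministic automata over a fixed alphabet, the runtime is $\mathcal O(n^{\omega+\varepsilon}+N\log N\log K+L)$.*

For $K=1$ the term $N\log N\log K$ vanishes. In particular, take a DFA over a fixed alphabet, give every transition and accepting state the weight $1/(|\Sigma|+1)$, and make every transition an event. Thm. 2.1 then produces a uniformly random accepted word of length $N$ in $\mathcal O(n^{\omega+\varepsilon}+N)$ expected operations. All proofs are in App. B.

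**Segments and bridges.** We merge parallel transitions of the same kind and work with $P_0$ and $P_1$. The symbols can be drawn independently at the end, in constant time each, after $\mathcal O(|\delta|)$ preprocessing. Define

$$A=(I-P_0)^{-1}P_1,\qquad \beta_j=A^j(I-P_0)^{-1}\rho. \tag{3}$$

Then $\beta_j(x)$ is the total weight of the accepting paths from $x$ with exactly $j$ events. For $b\ge1$, a **$b$-segment** is a path with exactly $b$ events whose last transition is an event. Its weight is the product of its transition weights. The $b$-segments from $u$ to $v$ have total weight $A^b(u,v)$. When this is positive, normalizing gives the **bridge** distribution $\mathrm{Br}_b(u,v)$.

Cutting each path of a corpus after its events number $b,2b,3b,\dots$ gives a sequence of $b$-segments and a remainder. We call these segments the **$b$-blocks** of the corpus. They are ordered by string, and by position within a string.

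**Definition 2.2** (Partial Corpus). A **partial** corpus or segment is one in which some disjoint segments have been replaced by **holes**. A hole $(u,v,b)$ records only its endpoints and its **size** $b$, the number of events. The **completion** fills the holes independently from their bridge distributions. A random partial corpus is **exact** if its completion has distribution $\mu$.

To **refine** a hole is to replace it, using fresh randomness, by a partial segment whose completion has the bridge distribution of that hole. Conditionally on everything drawn so far, this leaves the distribution of the completed corpus unchanged. Refinement therefore preserves exactness, even when the hole and the method are chosen adaptively.

## 3 AN EXCHANGE INEQUALITY FOR CORPORA

Given a positive vector $g$, consider drawing a $b$-segment from $u$ with probability proportional to its weight times the value of $g$ at its endpoint. This proposal ends at $v$ with probability $A^b(u,v)g(v)/(A^bg)(u)$. We want a single $g$ that makes this probability reasonably large for many pairs $(u,v)$. For arbitrary pairs no such vector need exist. The pairs that occur in a random corpus are special, because exchanging their endpoints cannot increase the weight by much.

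Fix $b$, and write $u_e,v_e$ for the endpoints of a $b$-block $e$. Call $e$ **movable** if a later $b$-block also starts at $u_e$. At most $n$ blocks are not movable.

**Theorem 3.1** (Exchange Inequality). *For $s\ge1$, let*

$$Y_s=\sum_{(e_1,\dots,e_s)}\ \prod_{a=1}^s\frac{A^b(u_{e_a},v_{e_{a+1}})}{A^b(u_{e_a},v_{e_a})}, \tag{4}$$

*where the sum ranges over tuples of distinct movable $b$-blocks and $e_{s+1}=e_1$. Then $\mathbb E_\mu[Y_s]\le N^s$.*

To turn this into a vector $g$, we define, for a set $F$ of $b$-blocks, the $n\times n$ matrix

$$C_F(x,y)=\sum_{e\in F:\ v_e=x}\frac{A^b(u_e,y)}{A^b(u_e,x)}. \tag{5}$$

It depends only on the endpoints of the blocks, so it can be computed while they are still holes.

**Theorem 3.2** (Common Terminal Vector). *Let $N\le n^5$ and $\Lambda=4n^{11}$. With probability at least $1-n^{-5}$ under $\mu$, the following holds simultaneously for all sets $F$ of movable $b$-blocks: the matrix $\Lambda I-C_F$ is invertible, and $g=(\Lambda I-C_F)^{-1}\mathbf 1$ is positive. Whenever this $g$ exists and is positive,*

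$$\frac{A^b(u_e,v_e)\,g(v_e)}{(A^bg)(u_e)}\ge\frac1\Lambda\qquad\text{for all } e\in F. \tag{6}$$

Plain rejection sampling based on Eq. (6) could need $\Lambda$ attempts per block. The next section reduces the overhead to order $\ln\Lambda$.

## 4 SAMPLING WITH A SHARED PROPOSAL

**Notation.** We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/3$ and $M=n^{\omega+\eta}\le n^3$. Let $c$ be the smallest power of two with $c\ge n^\eta$, and let $B$ be the smallest power of two with $B\ge c^2n$. Finally, put

$$\kappa=\max\{\ln\Lambda,\ 1+\log_2B\}=\mathcal O(\log n),\qquad d=\lceil\log_cB\rceil=\mathcal O(1).$$

### 4.1 Tables and the Outline

For a vector $g\ge0$, let $h_i=A^ig$. By Eq. (3), $h_i=P_0h_i+P_1h_{i-1}$ for $i\ge1$. The **table** for $g$ of depth $b$ stores a Markov chain on the pairs $(x,i)$ with $0\le i\le b$ and $h_i(x)>0$. For $i\ge1$, its transition probabilities are

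$$(x,i)\to(y,i):\ \frac{P_0(x,y)h_i(y)}{h_i(x)},\qquad (x,i)\to(y,i-1):\ \frac{P_1(x,y)h_{i-1}(y)}{h_i(x)}. \tag{7}$$

This is ordinary weight pushing (Mohri, 2009).

**Lemma 4.1** (Tables). *Given $A$, the table can be built in time $\mathcal O((\log 2b+b/n)M+mb)$, after which a step takes constant time. Run from $(x,i)$ until $j\le i$ events have occurred, it ends at $y$ with probability*

$$A^j(x,y)\,h_{i-j}(y)/h_i(x). \tag{8}$$

*Given $y$, the segment it traverses has distribution $\mathrm{Br}_j(x,y)$.*

For example, the table for the indicator vector $\mathbf 1_v$ fills any hole that ends at $v$ and whose size is at most the depth.

The first stage of the sampler combines standard techniques. It distributes the events among the strings and fixes the state after every $B$-th event.

**Lemma 4.2** (Outline). *An exact partial corpus with at most $N/B$ holes, all of them $B$-blocks, can be drawn in expected time $\mathcal O(c^2M+m\min\{N,B\}+N\log N\log K+L)$.*

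### 4.2 Speculative Refinement

Let $(u,v,b)$ be a hole that is a $b$-block, where $b$ is a power of two and $2\le b\le B$. Put $b'=\max\{1,b/c\}$. Suppose that we have the depth-$b$ table for a positive vector $g$, the matrices $A^{jb'}$ for $j\le b/b'$, and the matrices $A^{2^a}$ for $2^a\le b$. Fix an integer **budget** $\tau\ge1$.

**Drafts.** A draft from $(x,i)$ runs the table until $b'$ events have occurred or $\tau$ steps have been taken. The budget is needed because the proposal may enter long event-free loops that the target avoids.

If $j\ge1$ of the $b'$ events remain after $\tau$ steps, the draft **times out**. It then splits $j$ into a part of size $1$, followed by the powers of two in the binary expansion of $j-1$ in increasing order. It draws the endpoints of these parts in turn from Eq. (8) and leaves each part as a hole. In either case, a draft is a partial $b'$-segment with a known endpoint.

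**The procedure.** Start with $x=u$. For $i=b,\,b-b',\dots,b'$, do the following.

1. Compute the target and proposal distributions of the next endpoint,
$$p(y)=\frac{A^{b'}(x,y)A^{i-b'}(y,v)}{A^i(x,v)},\qquad \hat p(y)=\frac{A^{b'}(x,y)h_{i-b'}(y)}{h_i(x)}, \tag{9}$$
and put $\theta=\sum_y\min\{p(y),2\hat p(y)\}$.
2. With probability $\theta$, draw independent drafts from $(x,i)$ until one is accepted, and append that draft. A draft ending at $y$ is accepted with probability $\min\{1,p(y)/(2\hat p(y))\}$.
3. Otherwise, draw $y$ proportionally to $(p(y)-2\hat p(y))_+$ and append the **residual hole** $(x,y,b')$.
4. Set $x=y$.

**Theorem 4.3** (Speculative Refinement). *The procedure refines the hole. The size of every new hole is a power of two that is at most $b'$, and the new holes of size at least $2$ are blocks of their size. If the hole satisfies Eq. (6), then:*

*(i) the expected number of residual holes is at most $\kappa$;*

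*(ii) every other new hole comes from an accepted draft that timed out, and each such draft contributes at most $\kappa$ holes and exactly $\tau$ explicit transitions;*

*(iii) the expected runtime is $\mathcal O(\kappa(cn+\tau)+\ell)$, where $\ell$ is the expected length of $\mathrm{Br}_b(u,v)$.*

Informally, one round shrinks the holes by a polynomial factor and increases their number by only a polylogarithmic one.

### 4.3 The Sampler

The sampler has a **fallback**, which builds the depth-$B$ tables for all $n$ vectors $\mathbf 1_v$, fills every remaining hole, and returns.

1. Draw the outline. If $N<B$, return it. If $N>n^5$, use the fallback.
2. For $t=0,\dots,d-1$, group by size the holes of size at least $2$ that exist at the start of round $t$. For each size $b$:
   - For each state $u$, set aside the last hole of the group that starts at $u$. Let $F$ be the rest of the group.
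   - Solve $(\Lambda I-C_F)g=\mathbf 1$. If the matrix is singular or $g$ is not positive, use the fallback.
   - Build the depth-$b$ table for $g$. Refine each hole in $F$ speculatively, with budget $\tau_t=\lceil B/\kappa^{2t+1}\rceil$.
   - Split each hole that was set aside into $b/b'$ holes, drawing the successive endpoints from $p$ in Eq. (9).
3. All holes now have size $1$. Fill them using the depth-$1$ tables for the vectors $\mathbf 1_v$.

App. B.1 shows that this algorithm satisfies Thm. 2.1.

## 5 A CONDITIONAL LOWER BOUND

The term $L$ is needed to write the output. We next give evidence that a quadratic cost in the automaton is also needed. The **$k$-Cycle hypothesis** (Ancona et al., 2019) states that for every $\gamma>0$ there is a $k$ for which directed $k$-cycles in graphs with $E$ edges cannot be detected in time $\mathcal O(E^{2-\gamma})$. The following adapts a reduction of Potechin & Shallit (2020).

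**Proposition 5.1** (Quadratic Barrier). *Let $0<\gamma\le1$. Suppose that $\mu$ can be sampled in expected time $\mathcal O((n+L)^{2-\gamma})$ for $K=1$ and deterministic automata over a binary alphabet. Then, for every fixed $k\ge3$, directed $k$-cycles can be detected with bounded error in time $\mathcal O(E^{2-\gamma})$ in the same cost model.*

If the hypothesis holds for randomized algorithms in our cost model, the best exponent of $|Q|$ in a bound like Thm. 2.1 therefore lies between $2$ and $\omega$.

## 6 RELATED WORK

The closest work is the binning-semiring sampler (Anonymous; Snæbjarnarson et al., 2026). We take from it the problem and the plan of drawing per-string counts before paths. Length-constrained samplers are also used to build formal-language benchmarks (DuSell et al., 2026).

In random generation, our tables are an instance of the recursive method (Hickey & Cohen, 1983), and our outline uses the midpoint splitting of Bernardi & Giménez (2012). They also analyze bit complexity, which we do not. Boltzmann samplers reach exact letter counts by rejection, with guarantees that rest on limit laws for a fixed language (Bodini & Ponty, 2010). Bodini & Durand (2026a;b) give linear-time samplers for words with prescribed letter counts and for context-free trees of exact size. Our concern is a bound that holds uniformly as the automaton grows.

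Several ideas in the proofs come from elsewhere. Encoding a walk by its exit lists is the bijection behind the BEST theorem (van Aardenne-Ehrenfest & de Bruijn, 1951), and it is closely tied to partial exchangeability (Diaconis & Freedman, 1980). Passing from an inequality on cycles to a potential is an approximate form of cyclical monotonicity (Rockafellar, 1966). Correcting a draft by a residual distribution is the principle of speculative decoding (Leviathan et al., 2023; Chen et al., 2023), which Anari et al. (2025) apply recursively to whole blocks for parallel sampling. Our contribution is to show that a conditioned corpus admits a common draft, and to turn this into a bound on sequential work.

## 7 CONCLUSION

Over a fixed alphabet, an exact frequency intervention costs roughly as much as inverting one $|Q|\times|Q|$ matrix and writing out the corpus. This holds however unlikely the requested count is.

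**Limitations.** We count arithmetic operations. Fast matrix multiplication and the FFT do not preserve the relative accuracy of small entries, and we make no claim about floating-point behavior or practical speed. We treat exact counts of one set of transitions. For dense automata, the term $m\min\{N,n^{1+\varepsilon}\}$ can reach order $n^{3+\varepsilon}$, so the bound remains additive but is not subcubic. The lower bound matches the exponent only if $\omega=2$.

## REFERENCES

- N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- N. Anari et al. Parallel sampling via autospeculation. arXiv preprint, 2025.
- B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein. Algorithms and hardness for diameter in dynamic graphs. *ICALP*, 2019.
- Anonymous. Measuring scarcity–complexity collision in language model estimation. Manuscript.
- O. Bernardi, O. Giménez. A linear algorithm for the random sampling from regular languages. *Algorithmica*, 2012.
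- O. Bodini, F. Durand. First-order entropic sampling of words with prescribed letter counts in linear time. arXiv:2611.30332, 2026a.
- O. Bodini, F. Durand. Entropic sampling of exact-size context-free trees in linear time. arXiv:2612.02661, 2026b.
- O. Bodini, Y. Ponty. Multi-dimensional Boltzmann sampling of languages. arXiv:1002.0046, 2010.
- J. Bunch, J. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.*, 1974.
- C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv preprint, 2023.
- D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 1990.
- P. Diaconis, D. Freedman. De Finetti's theorem for Markov chains. *Ann. Probab.*, 1980.
- B. DuSell et al. Benchmarking neural networks on formal language classes. arXiv:2612.00199, 2026.
- T. Hickey, J. Cohen. Uniform random generation of strings in a context-free language. *SIAM J. Comput.*, 1983.
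- W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.*, 1985.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- M. Mohri. Weighted automata algorithms. In *Handbook of Weighted Automata*, 2009.
- A. Potechin, J. Shallit. Lengths of words accepted by nondeterministic finite automata. *Inform. Process. Lett.*, 2020.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.
- V. Snæbjarnarson, A. Svete, J. Valvoda, R. Boumasmoud, B. DuSell, R. Cotterell. Causally evaluating the learnability of formal language tasks. arXiv:2606.09822, 2026.
- T. van Aardenne-Ehrenfest, N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 1951.
- J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd ed., 2013.
- M. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Softw. Eng.*, 1991.

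## A PRELIMINARIES

We use the following published results.

*(i)* Two $n\times n$ matrices can be multiplied in $\mathcal O(M)$ operations, and $\omega<2.38$ (Coppersmith & Winograd, 1990). Within the same bound, a matrix can be inverted or found to be singular (Bunch & Hopcroft, 1974).

*(ii)* The characteristic polynomial of an $n\times n$ matrix can be computed in $\mathcal O(M\log n)$ operations (Keller-Gehrig, 1985).

*(iii)* Power series can be multiplied, and divided by series with nonzero constant term, to order $N\ge2$ in $\mathcal O(N\log N)$ operations (von zur Gathen & Gerhard, 2013).

*(iv)* A distribution on $j$ outcomes can be preprocessed in time $\mathcal O(j)$ so that each draw takes constant time (Vose, 1991).

We also need two elementary bounds. Divergences are measured in nats.

**Lemma A.1** (Excess Mass). *Let $p$ and $\hat p$ be distributions on a finite set, with $\hat p>0$ wherever $p>0$, and let $D=D_{\mathrm{KL}}(p\,\|\,\hat p)$. Then*

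$$\sum_y(p(y)-2\hat p(y))_+\le D,\qquad \sum_y(\hat p(y)-2p(y))_+\le 2D.$$

*Proof.* Let $f(z)=z\ln z-z+1\ge0$. Then $D=\sum_y\hat p(y)f(p(y)/\hat p(y))$, summed over the support of $\hat p$. Since $f$ is convex, its tangent at $a>0$ gives $f(z)\ge z\ln a+1-a$. Taking $a=\mathrm e$ gives $f(z)\ge(z-2)_+$. Taking $a=1/2$ gives $2f(z)\ge(1-2z)_+$. Substitute $z=p(y)/\hat p(y)$, multiply by $\hat p(y)$, and sum. ∎

## B PROOFS

**Theorem 3.1** (Exchange Inequality).

*Proof.* Add a vertex $\star$ to $Q$, and consider three kinds of arcs:

- a *start arc* $\star\to q_\iota$ of weight $1$;
- *block arcs* $x\to y$ of weight $A^b(x,y)$, for all $x,y\in Q$;
- *end arcs* $x\to\star$ with a label $r\in\{0,\dots,b-1\}$ and weight $\beta_r(x)$.

Let $\mathcal S$ be the set of closed walks from $\star$ that have $K$ start arcs, and in which $b$ times the number of block arcs plus the sum of the labels equals $N$. Let $W(S)$ be the product of the arc weights of $S$, which may be zero.

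A corpus determines an element of $\mathcal S$ as follows. For each path in turn, list a start arc, one block arc for each $b$-block, and an end arc labeled with the number of remaining events. Summing Eq. (1) over the corpora that give $S$ shows that $S$ has probability $W(S)/\mathcal Z$, where $\mathcal Z=\sum_{S\in\mathcal S}W(S)$.

The *exit list* of a vertex is the sequence of arcs by which $S$ leaves it. The exit lists of $S$ have two properties.

(a) The length of each list equals the total number of entries pointing to its vertex.

(b) From any vertex with a nonempty list, following last entries leads to $\star$.

Property (b) holds because the last departure from a state leads either to $\star$ or to a state whose own last departure is later.

Conversely, any lists satisfying (a) and (b) are the exit lists of exactly one closed walk from $\star$. To see this, start at $\star$ and always take the first unused entry. By (a), the walk can only get stuck at $\star$. At that point the used entries form a closed walk, so the unused entries also satisfy (a). If some vertex had an unused entry, its last entry would be unused, and the head of that entry would have an unused entry of its own. By (b), the same would then hold for $\star$, a contradiction.

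The movable blocks correspond to the block arcs of each list other than the last block arc of that list. Number them by their tail, using a fixed order on $Q$, and then by position in the list. There are at most $N$ of them.

Fix distinct $i_1,\dots,i_s\in\{1,\dots,N\}$, and let $\mathcal S'\subseteq\mathcal S$ consist of the walks in which all these numbers are in use. For $S\in\mathcal S'$, change the exit lists by giving entry $i_a$ the head of entry $i_{a+1}$, cyclically. This preserves the list lengths, the number of entries pointing to each vertex, and all last entries. The new lists therefore define a closed walk $\Phi(S)$. The start arcs, the end arcs and the number of block arcs are unchanged, so $\Phi(S)\in\mathcal S$. The positions of the movable entries are also unchanged, so the opposite rotation recovers $S$. Thus $\Phi$ is injective.

When $W(S)>0$, the term of Eq. (4) indexed by $i_1,\dots,i_s$ equals $W(\Phi(S))/W(S)$. Taking the term to be zero outside $\mathcal S'$, its expectation is

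$$\sum_{S\in\mathcal S':\,W(S)>0}\frac{W(\Phi(S))}{\mathcal Z}\le1.$$

There are at most $N^s$ index tuples. ∎

**Theorem 3.2** (Common Terminal Vector).

*Proof.* By Thm. 3.1 and Markov's inequality, $\mathbb P(Y_s>(2n^{10})^s)\le(2n^5)^{-s}$. These probabilities sum to at most $n^{-5}$. Suppose therefore that $Y_s\le(2n^{10})^s$ for all $s$, and let $F$ be any set of movable blocks.

Take distinct states $x_1,\dots,x_s$, and put $x_{s+1}=x_1$. Expanding $\prod_aC_F(x_a,x_{a+1})$ gives a sum over tuples of blocks in $F$ with $v_{e_a}=x_a$. The blocks in each tuple are distinct because their endpoints are. This sum is part of $Y_s$, so it is at most $(2n^{10})^s$.

Every walk on $Q$ decomposes into a simple path and simple cycles. Let $\Gamma\ge1$ bound the product of $C_F$ along any simple path. There are at most $n^j$ walks of length $j$ between two given states, so

$$C_F^j(x,y)\le\Gamma\,n^j(2n^{10})^j=\Gamma\,(\Lambda/2)^j.$$

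Hence $\sum_{j\ge0}\Lambda^{-j-1}C_F^j$ converges to $(\Lambda I-C_F)^{-1}$, and $g\ge\Lambda^{-1}\mathbf 1$.

Finally, let $g$ be any positive solution of $(\Lambda I-C_F)g=\mathbf 1$. For $e\in F$,

$$\frac{(A^bg)(u_e)}{A^b(u_e,v_e)}\le(C_Fg)(v_e)=\Lambda g(v_e)-1\le\Lambda g(v_e).\qquad∎$$

**Lemma 4.1** (Tables).

*Proof.* Compute the matrices $A^{2^a}$ by squaring. Multiplying $A^{2^a}$ by the matrix with columns $h_0,\dots,h_{2^a-1}$ gives the next $2^a$ vectors in time $\mathcal O((1+2^a/n)M)$. Summing over $2^a\le b$ gives the first term of the bound. Preprocessing the distributions in Eq. (7) takes time $\mathcal O(m)$ for each $i$.

Along a $j$-segment $\pi$ from $x$ to $y$, the probabilities in Eq. (7) telescope to $w(\pi)h_{i-j}(y)/h_i(x)$. Summing over these segments gives Eq. (8), which sums to one over $y$. Given $y$, the probability of $\pi$ is proportional to $w(\pi)$. ∎

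**Lemma 4.2** (Outline).

*Proof.* We compute $A$ and $\beta_0$ in time $\mathcal O(M)$ and proceed in three steps.

*Counts.* Let $Z(z)=\sum_j\beta_j(q_\iota)z^j$. Under $\mu$, the event counts $N_1,\dots,N_K$ of the strings have probability proportional to $\prod_k[z^{N_k}]Z$, subject to $\sum_kN_k=N$. If $K=1$ or $N\le1$, they can be drawn directly in time $\mathcal O(K)$.

Otherwise, Cramer's rule shows that $\det(I-zA)Z(z)$ is a polynomial of degree less than $n$. The characteristic polynomial of $A$ and the vectors $\beta_0,\dots,\beta_{n-1}$ therefore give $Z$ as a rational function in time $\mathcal O(M\log n)$. Series division gives its coefficients up to order $N$.

Split the $K$ strings recursively into nearly equal halves. At most two group sizes occur at each depth, so all the required powers of $Z$ can be computed to order $N$ in time $\mathcal O(N\log N\log K)$. If a group with total count $s$ has halves of sizes $k_1$ and $k_2$, give the first half $j$ events with probability proportional to $[z^j]Z^{k_1}\cdot[z^{s-j}]Z^{k_2}$. This takes time $\mathcal O(s+1)$ per group, and $\mathcal O(K+N\log K)$ overall.

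*States.* Consider a string with $N_k=tB+r$, where $0\le r<B$. Let $x_j$ be its state after $jB$ events, so that $x_0=q_\iota$. The sequence $x_1,\dots,x_t$ has probability proportional to $\beta_r(x_t)\prod_{j=1}^tA^B(x_{j-1},x_j)$. Put $\alpha_s=\mathbf 1_{q_\iota}^\top A^{sB}$.

If $t\ge1$, draw $x_t$ proportionally to $\alpha_t(y)\beta_r(y)$, and set $s=t$. While $s>0$, let $2^a$ be the lowest nonzero binary digit of $s$, draw $x_{s-2^a}$ proportionally to $\alpha_{s-2^a}(y)A^{2^aB}(y,x_s)$, and replace $s$ by $s-2^a$. The gaps between the known indices are now powers of two. Fill them recursively: between states $x$ and $x'$ at index distance $2^{a+1}$, draw the midpoint proportionally to $A^{2^aB}(x,y)A^{2^aB}(y,x')$. By the Markov property, each draw has the correct conditional distribution. There are $\mathcal O(N/B)$ draws in the whole corpus, each taking time $\mathcal O(n)$, for a total of $\mathcal O(N)$.

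We still need the matrices $A^{2^aB}$ and the vectors $\alpha_s$, which are used only if $N\ge B$. The distinct positive values of $t$ sum to at most $N/n$, so there are $J\le\sqrt{2N/n}$ of them. Process their binary digits together, from the highest to the lowest. Each digit position needs one product of a $J\times n$ matrix with some $A^{2^aB}$. Since $M\le n^3$, this product costs $\mathcal O((1+J/n)M)=\mathcal O(M+\sqrt{NM})$. Including the squarings, the total is

$$\mathcal O\big((M+\sqrt{NM})\log N\big)=\mathcal O(M\log^2N+N)=\mathcal O(M\log^2n+N).$$

For the last equality, either $N\le n^6$ or $M\le\sqrt N$.

*Remainders.* Given the counts and the states $x_j$, the $B$-blocks are independent bridges, and we leave them as holes. The remainder of each string is independent of them. It is an accepting path from $x_t$ with $r$ events, drawn proportionally to its weight.

All remainders can be drawn from the table for $g=\beta_0$ of depth $\min\{N,B\}$. We extend this table to $i=0$ using $\beta_0=P_0\beta_0+\rho$: from $(x,0)$, move to $(y,0)$ with probability $P_0(x,y)\beta_0(y)/\beta_0(x)$, and stop with probability $\rho(x)/\beta_0(x)$. The same telescoping as in Lemma 4.1 shows that this is correct. The table costs $\mathcal O(c^2M+m\min\{N,B\})$, and running it costs $\mathcal O(L)$ in expectation. Since $\log^2n=\mathcal O(c^2)$, the bound follows. ∎

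**Theorem 4.3** (Speculative Refinement).

*Proof.* We have $h_j(y)\ge A^j(y,v)g(v)$ and $g(v)>0$. Hence $\hat p$ is well defined and positive wherever $p$ is, and $\theta>0$.

*Drafts.* Suppose that a draft times out. By Lemma 4.1 and the Markov property, drawing the endpoints of its remaining parts and then completing the holes has the same distribution as letting the table run on. So a draft ends at $y$ with probability $\hat p(y)$, and given $y$ its completion has distribution $\mathrm{Br}_{b'}(x,y)$.

A timeout creates at most $1+\log_2b'\le\kappa$ holes, which proves (ii). A part of size $2^a\ge2$ is followed only by parts whose sizes are larger powers of two. The draft ends at an event whose number in its string is divisible by $b'$. The part therefore ends at an event whose number is divisible by $2^a$, so it is a $2^a$-block. Residual holes are $b'$-blocks by construction.

*Exactness.* A draft is accepted with probability $\theta/2$, and the accepted draft ends at $y$ with probability $\min\{p(y),2\hat p(y)\}/\theta$. Steps 2 and 3 together thus give $y$ the probability

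$$\min\{p(y),2\hat p(y)\}+(p(y)-2\hat p(y))_+=p(y).$$

Acceptance depends on a draft only through its endpoint. In either step, therefore, the completion of the appended piece has distribution $\mathrm{Br}_{b'}(x,y)$ given $y$ and the past. This is the conditional distribution of the next $b'$-segment of $\mathrm{Br}_b(u,v)$, so the procedure refines the hole.

*Total divergence.* Let $D_i=D_{\mathrm{KL}}(p\,\|\,\hat p)$ in iteration $i$. It is the conditional expectation of $\ln(p(y)/\hat p(y))$ for the endpoint $y$ drawn in that iteration. By Eq. (9),

$$\frac{p(y)}{\hat p(y)}=\frac{A^{i-b'}(y,v)/h_{i-b'}(y)}{A^i(x,v)/h_i(x)}.$$

These ratios telescope, and the last endpoint is $v$. By Eq. (6),

$$\mathbb E\sum_iD_i=\ln\frac{(A^bg)(u)}{A^b(u,v)\,g(v)}\le\ln\Lambda\le\kappa. \tag{10}$$

By Lemma A.1, iteration $i$ creates a residual hole with conditional probability at most $D_i$. This proves (i).

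*Runtime.* Condition on the start of iteration $i$. The expected number of drafts is $\theta\cdot(2/\theta)=2$. The drafts are independent and identically distributed, so by Wald's identity their expected total cost is twice the expected cost of one. Apart from table steps, a draft costs $\mathcal O(\kappa n)$. Steps 1 and 3 cost $\mathcal O(n)$.

Let $T(y)$ be the expectation of $\min\{\tau,\text{length}\}$ under $\mathrm{Br}_{b'}(x,y)$. The number of table steps in a draft is the smaller of $\tau$ and the length of its completion. By Lemma A.1, its expectation is

$$\sum_y\hat p(y)T(y)\le2\sum_yp(y)T(y)+\tau\sum_y(\hat p(y)-2p(y))_+\le2\sum_yp(y)T(y)+2\tau D_i.$$

Sum over the at most $c$ iterations and take expectations. By exactness, the terms $\sum_yp(y)T(y)$ add up to at most $\ell$. By Eq. (10), the terms $\tau D_i$ add up to at most $\tau\kappa$. This proves (iii). ∎

### B.1 EXACTNESS AND RUNTIME OF THE SAMPLER

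**Theorem 2.1** (Constrained Corpus Sampling).

*Proof.* *Exactness.* The outline is exact, and every later operation, including the fallback, refines holes. At the start of round $t$, every hole has size at most $\max\{1,B/c^t\}$, and every hole of size at least $2$ is a block of that size. Step 3 therefore leaves no holes, and the output has distribution $\mu$.

If $N<B$, the runtime follows from Lemma 4.2. Assume from now on that $N\ge B$.

*The fallback.* Its tables can be built with ordinary matrix–vector products in time $\mathcal O(nB(n^2+m))=\mathcal O(n^5)$. If $N>n^5$, this is $\mathcal O(L)$.

Now let $N\le n^5$, and suppose that step 2 invokes the fallback for a set $F$ of holes of size $b$. These holes are $b$-blocks of the eventual output, with the same endpoints. Each is movable, because a later hole with the same size and starting state was set aside. The output therefore lies in the exceptional event of Thm. 3.2 for this $b$. The output has distribution $\mu$ and there are at most $\kappa$ sizes, so this happens with probability at most $\kappa n^{-5}$. The expected cost of the fallback tables is thus $\mathcal O(\kappa)$.

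The tables of step 3 cost $\mathcal O(mn)=\mathcal O(mB)$, since the vectors $A\mathbf 1_v$ are the columns of $A$. In both step 3 and the fallback, every table step writes a transition of the output. These steps cost $\mathcal O(L)$ in expectation.

*The number of holes.* Let $R_t$ be the expected number of holes of size at least $2$ at the start of round $t$, counting zero if that round is not reached. Then $R_0\le L/B$. Round $t$ creates holes in three ways.

- Residual holes number at most $\kappa R_t$ in expectation, by Thms. 3.2 and 4.3(i).
- At most $n$ holes of each size are set aside. They produce at most $\kappa cn$ holes in all.
- Each accepted draft that timed out places $\tau_t$ transitions in the output. There are at most $L/\tau_t$ such drafts in expectation, and each has at most $\kappa$ holes.

With $U=L/B+cn$, we obtain

$$R_{t+1}\le\kappa R_t+\kappa cn+\kappa^{2t+2}L/B\le\kappa R_t+\kappa^{2t+2}U.$$

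By induction,

$$R_t\le(t+1)\,\kappa^{2t}\,U. \tag{11}$$

*Work on individual holes.* A hole contributes $\mathcal O(n)$ to forming $C_F$, or $\mathcal O(cn)$ if it is set aside. By Thm. 4.3(iii), each hole in round $t$ therefore costs $\mathcal O(\kappa(cn+\tau_t)+\ell)$ in expectation, where $\ell$ is the expected length of its bridge. The partial corpus at the start of the round is exact, so the values $\ell$ have expected sum at most $L$. By Eq. (11) and $t<d=\mathcal O(1)$, the remaining expected cost is

$$\mathcal O\big(U\kappa^{2t+1}(cn+\tau_t)\big)=\mathcal O\big(U(\kappa^{2d}cn+B)\big)=\mathcal O(UB)=\mathcal O(L+cnB).$$

Here we used $\kappa^{2d}=\mathcal O(c)$ and $c^2n\le B$.

*Shared work.* For each size $b$ in a round, the linear system and the matrix powers cost $\mathcal O((c+\kappa)M)$, and the table costs $\mathcal O((\kappa+b/n)M+mb)$. The sizes are powers of two up to $B$, so the total per round is

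$$\mathcal O\big(\kappa(c+\kappa)M+(B/n)M+mB\big)=\mathcal O(c^2M+mB).$$

*Total.* There are $d=\mathcal O(1)$ rounds. Adding Lemma 4.2 and the cost of reading the automaton and restoring the symbols gives

$$\mathcal O\big(|\delta|+c^2M+cnB+m\min\{N,B\}+N\log N\log K+L\big).$$

Since $c^2M=\mathcal O(n^{\omega+\varepsilon})$, $cnB=\mathcal O(n^{2+\varepsilon})$ and $B=\mathcal O(n^{1+\varepsilon})$, this is Eq. (2). For a deterministic automaton over a fixed alphabet, $|\delta|$ and $m$ are $\mathcal O(n)$, so their terms are absorbed by $n^{\omega+\varepsilon}$. ∎

### B.2 THE LOWER BOUND

**Proposition 5.1** (Quadratic Barrier).

*Proof.* Delete the isolated vertices of the input graph. Following Alon et al. (1995), color the other vertices independently and uniformly with $\mathbb Z_k$, and keep only the edges that increase the color by one. A given $k$-cycle survives with probability at least $k^{-k}$.

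Let $z_1,\dots,z_s$ be the vertices of color $0$. If there are none, the trial fails. Split each $z_i$ into $z_i^-$, which keeps its outgoing edges, and $z_i^+$, which keeps its incoming edges. Add the edges $z_i^-\to z_{i+1}^-$ and $z_i^+\to z_{i+1}^+$ for $i<s$. The resulting graph is acyclic.

A path from $z_1^-$ to $z_s^+$ leaves the first chain at some $z_i^-$ and enters the second at some $z_j^+$, so it has $(i-1)+k+(s-j)$ edges. This equals $N:=s+k-1$ exactly when $i=j$. A path with $N$ edges therefore exists exactly when some $k$-cycle has survived.

Delete the vertices that cannot reach $z_s^+$. If $z_1^-$ is deleted, the trial fails. Replace the outgoing edges of each vertex by a binary tree whose leaves are their heads, and let $\mathcal T$ consist of the edges into these leaves. Label sibling edges with distinct bits, and give the outgoing edges of each state equal probabilities. Make $z_1^-$ initial, and make $z_s^+$ the only final state, with final weight one.

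This is an acyclic deterministic PFSA with $\mathcal O(E)$ states, so $L=\mathcal O(E)$ whenever $\mu$ is defined. Run the sampler with $K=1$ for twice its expected time bound. Report a cycle only if it returns a valid accepting path with $N$ events. There are no false positives. By Markov's inequality, a trial in which a cycle has survived succeeds with probability at least $1/2$. Repeating the trial $\mathcal O(k^k)$ times proves the claim. ∎
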